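\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\SIR}{\mathrm{SIR}}
\newcommand{\SAVE}{\mathrm{SAVE}}
\newcommand{\DR}{\mathrm{DR}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{A Short Proof of Asymptotic Normality in\\ Dynamic Partial Sufficient Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic partial dimension reduction replaces a predictor $X$ by a few linear combinations whose coefficients depend on a continuous covariate $W$. The main theorem of Li, Tan, Wen and Yu (2019), given once for each of three inverse regression methods, states that the estimated kernel matrix and the estimated directions are asymptotically normal at the rate $\sqrt{nh}$. We prove the three versions together, by writing every estimator as a differentiable function of a single kernel-weighted average, up to a negligible error. No uniform convergence theorem and no earlier result on kernel smoothing is used. The only theorems quoted are the Lindeberg--Feller theorem and Weyl's inequality. The proof allows a wider range of bandwidths, and it corrects the original closed forms in two places.
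\end{abstract}

\section{Introduction}

In the regression of a response $Y$ on $X\in\mathbb R^p$, sufficient dimension reduction looks for a few linear combinations of $X$ that carry all of its information about $Y$. Sliced inverse regression (SIR; \citealp{Li1991}), sliced average variance estimation (SAVE; \citealp{Cook1991}) and directional regression (DR; \citealp{LiWang2007}) obtain them from a kernel matrix, which is built from the first two moments of $X$ within slices of $Y$. In partial dimension reduction \citep{Chiaromonte2002,Feng2013}, a further predictor $W$ stays in the regression and is not reduced.

\citet{Li2019} allow the reduction to change with the value $w$ of $W$, and estimate the slice moments by smoothing around $w$. Their Theorem~1 gives the normal limits of the resulting SIR matrix and directions, and their Theorems~2 and~3 repeat the statement for SAVE and DR. This is the result proved here. Their Theorem~4, on order determination, rests on separate bootstrap assumptions and is not our subject. A journal version appeared as \citet{Li2023}; all numbering and comparisons below refer to the arXiv version.

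The original argument is the only proof known to us. It linearizes five smoothers separately, with the help of uniform convergence rates. It takes the expansion of the covariance estimator, and the argument for normality, from \citet{Yin2010}. It then multiplies out each of the three kernel matrices, and finally expands the singular values and singular vectors.

We shorten this in three ways. First, all the moments are placed in one vector, so that the central limit theorem is applied once and no method needs its own error analysis. Second, the effect of estimating the mean inside the covariance estimator is bounded directly. The bound involves only an average of bounded errors, so a mean squared error at one point takes the place of uniform convergence. Third, the directions are handled by an exact identity, with no expansion of the singular values.

The general ideas have clear precedents. Limit laws for smooth functions of kernel-weighted averages go back at least to \citet{Bhattacharya1993}; see also \citet{Jiang2010}. Without the covariate $W$, the passage from slice moments to directions by the delta method is used by \citet{Saracco1997} and \citet{Gannoun2003}. That estimating the mean has no first-order effect on a residual-based variance estimator was shown by \citet{Fan1998}, and by \citet{Yin2010} for matrices. The eigenvector identity is classical; see \citet{Hall2007} for a statistical use. Our contribution is a short and complete proof along these lines, including an elementary treatment of the step that the original proof imports.

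Section~\ref{sec:main} defines the estimators and states the results. Section~\ref{sec:compare} matches them with the original statements, and Section~\ref{sec:disc} concludes. The regularity conditions and the proofs are in the Appendix.

\section{The Principle of a Single Smoother}\label{sec:main}

Let $(Y_i,X_i,W_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X,W)$. As in the original theorems, $W$ is scalar with density $f$, and the limits are taken at a fixed point $w$. Let $J_1,\ldots,J_H$ be a fixed partition of the range of $Y$. Put $I_l=\one(Y\in J_l)$, $m(t)=\EE(X\mid W=t)$ and $e=X-m(W)$. Define
\[
Z=\bigl(\{I_l,\ XI_l,\ XX\T I_l\}_{l\le H},\ ee\T\bigr),\qquad
\theta(t)=\EE(Z\mid W=t),
\]
both regarded as column vectors. We write
\[
\theta=\theta(w)=\bigl(\{P_l,\ U_l,\ N_l\}_{l\le H},\ \Sigma\bigr),
\]
so that $\Sigma=\Cov(X\mid W=w)$.

\subsection{Estimation of the Conditional Moments}

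For a kernel $K$ and a bandwidth $h$, the Nadaraya--Watson weights and mean are
\[
a_i(t)=\frac{K\{(W_i-t)/h\}}{\sum_{j}K\{(W_j-t)/h\}},\qquad
\widehat m(t)=\sum_i a_i(t)X_i,
\]
with $a_i(t)=1/n$ if the denominator vanishes. Write $a_i=a_i(w)$. The estimator $\widehat\theta$ of $\theta$ has components
\begin{align*}
(\widehat P_l,\widehat U_l,\widehat N_l)&=\sum_i a_i\,\one(Y_i\in J_l)\,(1,\ X_i,\ X_iX_i\T),\\
\widehat\Sigma&=\sum_i a_i\{X_i-\widehat m(W_i)\}\{X_i-\widehat m(W_i)\}\T .
\end{align*}
Here $\widehat\Sigma$ is the residual-based estimator of \citet{Yin2010}, which is the one analyzed in the proofs of \citet{Li2019}. Set
\[
\omega_0=\int K^2(v)\,dv,\qquad \omega_2=\int v^2K(v)\,dv,\qquad
b=\omega_2\Bigl\{\frac12\theta''(w)+\frac{f'(w)}{f(w)}\theta'(w)\Bigr\}.
\]
If a map $T$ is differentiable at $\theta$, we denote its differential there by $z\mapsto\partial T[z]$.

\begin{theo}\label{thm:general}
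Assume (R1)--(R5) of the Appendix. For every measurable vector-valued map $T$ that is differentiable at $\theta$,
\[
\sqrt{nh}\,\bigl\{T(\widehat\theta)-T(\theta)-h^2\,\partial T[b]\bigr\}
\xrightarrow{d}N\Bigl(0,\ \frac{\omega_0}{f(w)}\Cov(\partial T[Z]\mid W=w)\Bigr).
\]
\end{theo}

\subsection{Dynamic Partial SIR, SAVE and DR}

Suppose that every $P_l$ is positive, and let
\begin{gather*}
m=\sum_lU_l,\qquad V_l=U_l/P_l,\qquad R_l=N_l/P_l,\qquad Q=\sum_lP_lV_lV_l\T,\\
F_l=R_l-\Sigma,\qquad D_l=V_lV_l\T-F_l .
\end{gather*}
The three kernel matrices of \citet{Li2019} are
\begin{gather*}
M_{\SIR}=Q-mm\T,\qquad M_{\SAVE}=\sum_lP_lD_l^2,\\
M_{\DR}=2\sum_lP_lF_l^2+2Q^2+2\tr(Q)\,Q .
\end{gather*}
Let $M$ be any one of them, and let $G=\Sigma^{-1}M$ have singular values $\lambda_1\ge\cdots\ge\lambda_p$ and orthonormal left singular vectors $\beta_1,\ldots,\beta_p$. Replacing $\theta$ by $\widehat\theta$ gives the estimators $\widehat M$ and $\widehat\beta_k$. Signs are fixed by $\beta_k\T\widehat\beta_k\ge0$, and $\vech$ lists the upper triangle of a symmetric matrix.

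\begin{theo}[Theorems 1--3 of \citealp{Li2019}]\label{thm:main}
Assume (R1)--(R5).

\noindent{\rm(a)} For each of the three methods,
\[
\sqrt{nh}\,\vech\bigl(\widehat M-M-h^2\,\partial M[b]\bigr)
\xrightarrow{d}N\Bigl(0,\ \frac{\omega_0}{f(w)}\Cov(\vech\partial M[Z]\mid W=w)\Bigr).
\]
For SIR this holds without (R3).

\noindent{\rm(b)} If $\Sigma$ is invertible and $\lambda_k$ is a simple singular value, then
\[
\sqrt{nh}\,\bigl(\widehat\beta_k-\beta_k-h^2\,\partial\beta_k[b]\bigr)
\xrightarrow{d}N\Bigl(0,\ \frac{\omega_0}{f(w)}\Cov(\partial\beta_k[Z]\mid W=w)\Bigr),
\]
where
\begin{equation}\label{eq:dbeta}
\partial\beta_k=\sum_{j\ne k}\frac{\beta_j\beta_j\T\{(\partial G)G\T+G(\partial G)\T\}\beta_k}{\lambda_k^2-\lambda_j^2},
\qquad \partial G=\Sigma^{-1}\{\partial M-(\partial\Sigma)G\}.
\end{equation}
The same holds for right singular vectors, with $(\partial G)\T G+G\T\partial G$ in the braces of the sum.
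\end{theo}

\subsection{Closed Forms}

The proof uses only the existence of $\partial M$. Its value follows from the product rule. In the direction $z=(\{\partial P_l,\partial U_l,\partial N_l\}_{l\le H},\partial\Sigma)$,
\begin{gather*}
\partial m=\sum_l\partial U_l,\qquad
\partial V_l=\frac{\partial U_l-V_l\,\partial P_l}{P_l},\qquad
\partial F_l=\frac{\partial N_l-R_l\,\partial P_l}{P_l}-\partial\Sigma,\\
\partial D_l=(\partial V_l)V_l\T+V_l(\partial V_l)\T-\partial F_l,\\
\partial Q=\sum_l\bigl\{(\partial U_l)V_l\T+V_l(\partial U_l)\T-V_lV_l\T\,\partial P_l\bigr\}.
\end{gather*}
With the abbreviation $A\circ B=AB+BA$,
\begin{align*}
\partial M_{\SIR}&=\partial Q-(\partial m)m\T-m(\partial m)\T,\\
\partial M_{\SAVE}&=\sum_l\bigl(D_l^2\,\partial P_l+P_l\,D_l\circ\partial D_l\bigr),\\
\partial M_{\DR}&=2\sum_l\bigl(F_l^2\,\partial P_l+P_l\,F_l\circ\partial F_l\bigr)
+2\,Q\circ\partial Q+2\tr(\partial Q)\,Q+2\tr(Q)\,\partial Q .
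\end{align*}
Taking $z=b$ gives every bias in Theorem~\ref{thm:main}, and taking $z=Z$ gives every covariance.

\begin{remark}
The proof applies to any symmetric matrix $M$ that is differentiable in $\theta$. One such matrix is $M_{\DR}$ computed from the slice moments of $X-m$, which is the form that agrees with \citet{LiWang2007} when $m\ne0$. One may also estimate $\Sigma$ by $\sum_l\widehat N_l-\widehat m(w)\widehat m(w)\T$. Then $\partial\Sigma$ is replaced by $\partial(\sum_lN_l-mm\T)$, and Lemma~\ref{lem:res} below is not needed.
\end{remark}

\section{Comparison with the Original Statements}\label{sec:compare}

Theorem~\ref{thm:main} does not use the conditions (A1) and (A2) of \citet{Li2019}, whose role is to relate $G$ to the central subspace. It does not require a Lipschitz kernel, and it permits undersmoothing.

Some requirements are implicit in the original statements. Their closed forms contain $\omega_2$, $P_l^{-1}$, $\Sigma^{-1}$ and $(\lambda_j^2-\lambda_k^2)^{-1}$, so these must be finite. In particular, the hypothesis of distinct nonzero eigenvalues has to be placed on the singular values of $G$. If $\Sigma=\mathrm{diag}(1,2)$ and $M=\Sigma/2$, then $M$ has distinct eigenvalues but $\beta_k$ is undetermined. The original covariances are written for kernel sums that depend on $n$, and we give their normalized limits. The original text defines $\beta_k$ as a left singular vector and computes with the right one, so we have covered both.

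There are also points at which the literal statements fail. To show this, let $W$ be uniform on $[-1,1]$, let $K$ be the Epanechnikov kernel, and let $h=n^{-1/5}$. Take
\[
X=(s(W)Y+\varepsilon_1,\ \varepsilon_2)\T,
\]
where $\EE(\varepsilon\mid W)=0$ and $Y=\pm1$ is a fair sign independent of $(W,\varepsilon)$. With the two obvious slices, $M_{\SIR}=P_+P_-(V_+-V_-)(V_+-V_-)\T$, and $\beta_1$ is proportional to $\Sigma^{-1}(V_+-V_-)$.

\subsection{The Hypotheses}

\noindent\textbf{The point $w$ must be interior.} Take $s(t)=2+t$, $w=-1$, and $\varepsilon$ standard normal and independent of $W$. The weighted mean of the $W_i-w$ is $3h/8+o_P(h)$. Hence the $(1,1)$ entry of $\widehat M_{\SIR}-M_{\SIR}$ is $3h/4+o_P(h)$, and no centering of order $h^2$ yields a limit.

\medskip
\noindent\textbf{Bounded fourth moments are not enough.} The original condition (C2) bounds the conditional moments of order $4+2\delta$ for some $\delta\in[0,1]$. Theorem~\ref{thm:main} covers every $\delta>0$, and also $\delta=0$ for $\widehat M_{\SIR}$. The full statement can fail at $\delta=0$.

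Take $s\equiv1$, $w=0$ and $\Cov(\varepsilon\mid W=0)=\mathrm{diag}(1,1)$. Then $\Sigma=\mathrm{diag}(2,1)$ and $\Sigma^{-1}(V_+-V_-)=(1,0)\T$, so the second coordinate of $\partial\beta_1[Z-\theta]$ is
\begin{equation}\label{eq:psi}
\psi=2YX_2-X_1X_2=(Y-\varepsilon_1)\varepsilon_2,
\end{equation}
where subscripts denote coordinates. Let $\varepsilon$ be $\tau$ times an independent standard normal vector. Given $W=t\ne0$, let $\tau=t^{-2}$ with probability $t^8$, and $\tau=1$ otherwise. Given $W=0$, let $\tau^2$ be standard exponential. For all $t$,
\[
\EE(\tau^2\mid W=t)=1+t^4-t^8,\qquad \EE(\tau^4\mid W=t)=2-t^8 .
\]
Thus (A1) and (C1)--(C8) hold with $\delta=0$, and $\EE(\psi^2\mid W=0)=3$. But the estimator uses only observations with $|W_i|\le2h$, and all of them have $\tau_i=1$ with probability $1-O(nh^9)\to1$. Its limit is therefore that of the model $\tau\equiv1$, with variance $2\omega_0/f(0)$ instead of $3\omega_0/f(0)$.

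\subsection{The Formulas}

Our $h^2\partial M_{\SIR}[b]$ is exactly formula (8.9) of \citet{Li2019}. The other closed forms need two corrections.

First, the original bias of $\widehat\Sigma$ omits $h^2\omega_2/2$ times the second derivative of $\Cov(X\mid W=t)$ at $w$. This term is left inside a sum that is then treated as centered. To see that it matters, use \eqref{eq:psi} with $\varepsilon$ normal given $W=t$, with unit variances and covariance $t^2/2$. Then $\EE(\psi\mid W=t)=-t^2/2$, so the second coordinate of $\widehat\beta_1$ has asymptotic bias $-\omega_2h^2/2$. The original formula (8.22) gives zero, although $\sqrt{nh}\,h^2=1$.

Second, the original expansions for SAVE and DR differentiate a matrix square $A^2$ as if $A$ and $\partial A$ commuted. After the first correction, the symmetric parts of their formulas (8.24) and (8.30) agree with ours. The random terms must be symmetrized in the same way.

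\section{Discussions}\label{sec:disc}

All the probability in the three theorems lies in the limit law of $\widehat\theta$, which does not depend on the method. A further kernel matrix built from the first two slice moments needs only a check of differentiability. Joint limits for several directions or methods follow by stacking the maps in Theorem~\ref{thm:general}. Like the original results, ours concern a fixed point, fixed slices and a nonrandom bandwidth.

\section{Appendix}

\subsection{Regularity conditions}

Below, $|\cdot|$ is the Euclidean or Frobenius norm, and conditional moments are considered on the support of $W$.
\begin{description}
\item[(R1)] (Density) $f$ is bounded, is twice continuously differentiable near $w$, and $f(w)>0$.
\item[(R2)] (Moments) For each $l$ and each monomial $\pi$ of degree at most four, the function $t\mapsto\EE\{\pi(X)I_l\mid W=t\}$ is bounded, and is continuous at $w$. For degree at most two, it is twice continuously differentiable near $w$.
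\item[(R3)] (Tails) $\sup_t\EE\{|X|^4\one(|X|>x)\mid W=t\}\to0$ as $x\to\infty$.
\item[(R4)] (Bandwidth) $nh\to\infty$ and $nh^5=O(1)$.
\item[(R5)] (Kernel) $K$ is a bounded symmetric probability density with $\omega_2<\infty$.
\end{description}
At an interior point of the support, the original condition (C1) gives (R1), and (C2) and (C6) give (R2). Condition (C2) with any $\delta>0$ gives (R3), and (C7) gives (R4). Condition (C8) and the finiteness of $\omega_2$ give (R5).

We quote two standard results.

\emph{Lindeberg--Feller theorem} \citep[Proposition 2.27]{vdV1998}. For each $n$, let $\xi_1,\ldots,\xi_n$ be independent square-integrable vectors. If $\sum_i\Cov(\xi_i)\to\Omega$ and $\sum_i\EE\{|\xi_i|^2\one(|\xi_i|>\epsilon)\}\to0$ for every $\epsilon>0$, then $\sum_i(\xi_i-\EE\xi_i)\xrightarrow{d}N(0,\Omega)$.

\emph{Weyl's inequality} \citep[Corollary III.2.6]{Bhatia1997}. The $k$th largest eigenvalues of two symmetric matrices $A$ and $A+\Xi$ differ by at most $|\Xi|$.

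\subsection{The proofs of the main results}

The letter $C$ denotes constants that do not depend on $n$, $i$ or $t$. Fix $\gamma>0$ such that $f$ is positive, and $f$ and $\theta(\cdot)$ are twice continuously differentiable, on $[w-2\gamma,w+2\gamma]$. Put $\mathcal N=[w-\gamma,w+\gamma]$.

Let $g$ be bounded on $\mathbb R$ and twice continuously differentiable on the larger interval. The ratio $\{g(t+u)-g(t)-ug'(t)\}/u^2$ is bounded over $t\in\mathcal N$ and $u\neq0$, and tends to $g''(t)/2$ as $u\to0$. Since $\int vK(v)\,dv=0$, dominated convergence gives
\begin{equation}\label{eq:bias}
h^{-2}\Bigl\{\int K(v)g(t+hv)\,dv-g(t)\Bigr\}\longrightarrow\frac{\omega_2}{2}g''(t),
\end{equation}
and the left side is bounded over $t\in\mathcal N$ and $h>0$. Now let
\[
\widehat f(t)=\frac1{nh}\sum_jK\Bigl(\frac{W_j-t}{h}\Bigr),\qquad
\Delta(t)=\frac1{nh}\sum_jK\Bigl(\frac{W_j-t}{h}\Bigr)\binom{1}{m(W_j)}-f(t)\binom{1}{m(t)} .
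\]
The mean of $\Delta(t)$ is $O(h^2)$ by \eqref{eq:bias}. Its variance is $O\{(nh)^{-1}\}$, because $f$ and $m(\cdot)$ are bounded. As $h^4\le C/(nh)$,
\begin{equation}\label{eq:mse}
\EE|\Delta(t)|^2\le C/(nh),\qquad t\in\mathcal N .
\end{equation}
In particular, $\widehat f(w)\to f(w)$ in probability.

\begin{lemm}\label{lem:clt}
Let $\bar Z=\sum_ia_iZ_i$ and $\Gamma=\Cov(Z\mid W=w)$. Then
\[
\sqrt{nh}\,(\bar Z-\theta-h^2b)\xrightarrow{d}N\{0,\ \omega_0\Gamma/f(w)\}.
\]
\end{lemm}

\begin{proof}
We have
\[
\widehat f(w)\sqrt{nh}\,(\bar Z-\theta)=\sum_i\xi_i,\qquad
\xi_i=\frac1{\sqrt{nh}}K\Bigl(\frac{W_i-w}{h}\Bigr)(Z_i-\theta).
\]
Define
\begin{gather*}
g(t)=f(t)\{\theta(t)-\theta\},\qquad S(t)=f(t)\,\EE\{(Z-\theta)(Z-\theta)\T\mid W=t\},\\
\kappa(x)=\sup_t\EE\{|Z-\theta|^2\one(|Z-\theta|>x)\mid W=t\}.
\end{gather*}
Then $g(w)=0$ and $\omega_2g''(w)/2=f(w)b$. By (R1) and (R2), $S$ is bounded and is continuous at $w$. Since $|Z-\theta|\le C(1+|X|^2)$, (R3) gives $\kappa(x)\to0$ as $x\to\infty$. Conditioning on $W_1=w+hv$, and using \eqref{eq:bias} in the first line, we get
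\begin{align*}
n\,\EE\xi_1&=\sqrt{nh}\int K(v)g(w+hv)\,dv=\sqrt{nh^5}\,f(w)b+o(1),\\
n\,\EE\xi_1\xi_1\T&=\int K^2(v)S(w+hv)\,dv\to\omega_0f(w)\Gamma,\\
n\,\EE\{|\xi_1|^2\one(|\xi_1|>\epsilon)\}&\le\omega_0\|f\|_\infty\,\kappa\bigl(\epsilon\sqrt{nh}/\|K\|_\infty\bigr)\to0 .
\end{align*}
The first line also shows that $n|\EE\xi_1|^2\to0$. By the Lindeberg--Feller theorem,
\[
\sum_i\xi_i-\sqrt{nh^5}\,f(w)b\xrightarrow{d}N\{0,\omega_0f(w)\Gamma\}.
\]
Dividing by $\widehat f(w)$ gives the result, since $nh^5$ is bounded.
\end{proof}

\begin{lemm}\label{lem:res}
$\widehat\theta-\bar Z=o_P\{(nh)^{-1/2}\}$.
\end{lemm}

\begin{proof}
Only the last components differ. Put $L_{ij}=a_j(W_i)$ and write
\[
r_i=\widehat m(W_i)-m(W_i)=c_i+\sum_jL_{ij}e_j,\qquad c_i=\sum_jL_{ij}\{m(W_j)-m(W_i)\}.
\]
The difference to be bounded is
\[
B=\widehat\Sigma-\sum_ia_ie_ie_i\T=\sum_ia_i(r_ir_i\T-e_ir_i\T-r_ie_i\T).
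\]
Set $\rho_i=|c_i|^2+\max_jL_{ij}$, $\rho=\sum_ia_i\rho_i$ and $\alpha=\max_ia_i$. The weights are nonnegative and sum to one, so $|c_i|^2+\sum_jL_{ij}^2\le\rho_i\le C$.

Let $\EE_W$ denote expectation given $W_1,\ldots,W_n$. Under it the $e_i$ are independent and centered, with bounded variances. Hence $\EE_W\sum_ia_i|r_i|^2\le C\rho$. Next,
\[
\sum_ia_ie_ir_i\T=\sum_ia_iL_{ii}e_ie_i\T+\sum_ia_ie_ic_i\T+\sum_{i\ne j}a_iL_{ij}e_ie_j\T .
\]
The first sum has expected norm at most $C\rho$. In each of the other two, terms with different sets of indices are orthogonal, since some $e_i$ occurs just once in their product. Each of these sums thus has mean square at most $C\sum_ia_i^2\rho_i\le C\alpha\rho$. Therefore
\begin{equation}\label{eq:B}
\EE_W|B|\le C(\rho+\sqrt{\alpha\rho})\le C(\rho+\alpha),
\qquad \alpha\le\frac{\|K\|_\infty}{nh\widehat f(w)}=O_P\Bigl(\frac1{nh}\Bigr).
\end{equation}

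It remains to bound $\rho$. If $W_1=t\in\mathcal N$, then
\begin{equation}\label{eq:rho}
\rho_1\le C\{|\Delta(t)|^2+(nh)^{-1}\}.
\end{equation}
Indeed, $\widehat f(t)c_1$ is the lower block of $\Delta(t)$ minus $m(t)$ times its first entry, and $\widehat f(t)L_{1j}\le\|K\|_\infty/(nh)$. This proves \eqref{eq:rho} when $\widehat f(t)\ge f(t)/2$. Otherwise $|\Delta(t)|\ge\inf_{\mathcal N}f/2$, and \eqref{eq:rho} follows from $\rho_1\le C$.

Setting $W_1$ equal to $t$ changes $\Delta(t)$ by at most $C/(nh)$. So \eqref{eq:mse} and \eqref{eq:rho} give $\EE(\rho_1\mid W_1=t)\le C/(nh)$ on $\mathcal N$. Using $\rho_1\le C$ elsewhere,
\[
\EE\{\widehat f(w)\rho\}=\frac1h\,\EE\Bigl\{K\Bigl(\frac{W_1-w}{h}\Bigr)\rho_1\Bigr\}
\le\frac C{nh}+C\int_{|v|>\gamma/h}K(v)\,dv=\frac C{nh}+o(h^2),
\]
where the last step uses $\omega_2<\infty$. By (R4), $\rho=o_P\{(nh)^{-1/2}\}$. The lemma follows from \eqref{eq:B} and the conditional Markov inequality.
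\end{proof}

\begin{lemm}\label{lem:eig}
Let $A$ be symmetric, with eigenvalues $\mu_1\ge\cdots\ge\mu_p$ and orthonormal eigenvectors $\beta_1,\ldots,\beta_p$, and let $\mu_k$ be simple. For symmetric $\Xi$, let $\widetilde\beta$ be a unit eigenvector of $A+\Xi$ for its $k$th largest eigenvalue $\widetilde\mu$, with $\beta_k\T\widetilde\beta\ge0$. As $\Xi\to0$,
\[
\widetilde\beta=\beta_k+\sum_{j\ne k}\frac{\beta_j\beta_j\T\Xi\beta_k}{\mu_k-\mu_j}+O(|\Xi|^2).
\]
\end{lemm}

\begin{proof}
Multiplying $(A+\Xi)\widetilde\beta=\widetilde\mu\widetilde\beta$ by $\beta_j\T$ gives
\begin{equation}\label{eq:exact}
(\widetilde\mu-\mu_j)\,\beta_j\T\widetilde\beta=\beta_j\T\Xi\widetilde\beta .
\end{equation}
By Weyl's inequality, $\widetilde\mu=\mu_k+O(|\Xi|)$, so $\beta_j\T\widetilde\beta=O(|\Xi|)$ for $j\ne k$. Unit length then forces $\beta_k\T\widetilde\beta=1+O(|\Xi|^2)$, and hence $\widetilde\beta=\beta_k+O(|\Xi|)$. Inserting this in the right side of \eqref{eq:exact} gives $\beta_j\T\widetilde\beta=\beta_j\T\Xi\beta_k/(\mu_k-\mu_j)+O(|\Xi|^2)$ for $j\ne k$.
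\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By Lemma~\ref{lem:res}, the limit in Lemma~\ref{lem:clt} holds with $\widehat\theta$ in place of $\bar Z$. By (R4), $\widehat\theta-\theta=O_P\{(nh)^{-1/2}\}$. Differentiability of $T$ now gives
\[
\sqrt{nh}\,\{T(\widehat\theta)-T(\theta)-h^2\partial T[b]\}
=\partial T\bigl[\sqrt{nh}\,(\widehat\theta-\theta-h^2b)\bigr]+o_P(1),
\]
and the right side has the stated limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The entries of $M$ are rational functions whose denominators do not vanish at $\theta$. So (a) is Theorem~\ref{thm:general} with $T=\vech M$. The matrix $M_{\SIR}$ involves only the components $(I_l,XI_l)$ of $Z$. For these, the bounded fourth moments in (R2) already give $\kappa(x)\to0$, which was the only use of (R3).

If $\Sigma$ is invertible, then $G$ is differentiable at $\theta$ for the same reason, and differentiating $\Sigma G=M$ gives $\partial G$. Lemma~\ref{lem:eig}, with $A=GG\T$ and $\mu_j=\lambda_j^2$, shows that $\beta_k$ is differentiable at $\theta$ with differential \eqref{eq:dbeta}. So (b) is Theorem~\ref{thm:general} with $T=\beta_k$. For right singular vectors, take $A=G\T G$.
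\end{proof}

\begin{thebibliography}{99}

\bibitem[Bhatia(1997)]{Bhatia1997}
Bhatia, R. (1997). \textit{Matrix Analysis}. New York: Springer.

\bibitem[Bhattacharya and M\"uller(1993)]{Bhattacharya1993}
Bhattacharya, P. K., and M\"uller, H.-G. (1993). Asymptotics for nonparametric regression. \textit{Sankhy\=a, Series A}, \textbf{55}, 420--441.

\bibitem[Chiaromonte et al.(2002)]{Chiaromonte2002}
Chiaromonte, F., Cook, R. D., and Li, B. (2002). Sufficient dimension reduction in regressions with categorical predictors. \textit{The Annals of Statistics}, \textbf{30}, 475--497.

\bibitem[Cook and Weisberg(1991)]{Cook1991}
Cook, R. D., and Weisberg, S. (1991). Comment on ``Sliced inverse regression for dimension reduction''. \textit{Journal of the American Statistical Association}, \textbf{86}, 328--332.

\bibitem[Fan and Yao(1998)]{Fan1998}
Fan, J., and Yao, Q. (1998). Efficient estimation of conditional variance functions in stochastic regression. \textit{Biometrika}, \textbf{85}, 645--660.

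\bibitem[Feng et al.(2013)]{Feng2013}
Feng, Z., Wen, X. M., Yu, Z., and Zhu, L. (2013). On partial sufficient dimension reduction with applications to partially linear multi-index models. \textit{Journal of the American Statistical Association}, \textbf{108}, 237--246.

\bibitem[Gannoun and Saracco(2003)]{Gannoun2003}
Gannoun, A., and Saracco, J. (2003). An asymptotic theory for SIR$_\alpha$ method. \textit{Statistica Sinica}, \textbf{13}, 297--310.

\bibitem[Hall and Horowitz(2007)]{Hall2007}
Hall, P., and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. \textit{The Annals of Statistics}, \textbf{35}, 70--91.

\bibitem[Jiang and Wang(2010)]{Jiang2010}
Jiang, C.-R., and Wang, J.-L. (2010). Covariate adjusted functional principal components analysis for longitudinal data. \textit{The Annals of Statistics}, \textbf{38}, 1194--1226.

\bibitem[Li and Wang(2007)]{LiWang2007}
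Li, B., and Wang, S. (2007). On directional regression for dimension reduction. \textit{Journal of the American Statistical Association}, \textbf{102}, 997--1008.

\bibitem[Li(1991)]{Li1991}
Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \textit{Journal of the American Statistical Association}, \textbf{86}, 316--327.

\bibitem[Li et al.(2019)]{Li2019}
Li, L., Tan, K., Wen, X. M., and Yu, Z. (2019). Dynamic partial sufficient dimension reduction. arXiv:1909.11948.

\bibitem[Li et al.(2023)]{Li2023}
Li, L., Tan, K., Wen, X. M., and Yu, Z. (2023). Variable-dependent partial dimension reduction. \textit{TEST}, \textbf{32}.

\bibitem[Saracco(1997)]{Saracco1997}
Saracco, J. (1997). An asymptotic theory for sliced inverse regression. \textit{Communications in Statistics -- Theory and Methods}, \textbf{26}, 2141--2171.

\bibitem[van der Vaart(1998)]{vdV1998}
van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.

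\bibitem[Yin et al.(2010)]{Yin2010}
Yin, J., Geng, Z., Li, R., and Wang, H. (2010). Nonparametric covariance model. \textit{Statistica Sinica}, \textbf{20}, 469--479.

\end{thebibliography}
\end{document}
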